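# The exact dimension threshold for generic strong stationarity in equilibrium problems with equilibrium constraints

Claude

*Autonomous unpublished manuscript*

*Mathematics Subject Classification.* 90C30, 90C33, 49J53.

*Key words and phrases.* EPEC, strong stationarity, genericity, calmness, electricity spot market.

**Abstract.** We determine when the strongly regular solutions of an equilibrium problem with equilibrium constraints (EPEC) with generic smooth data are strongly stationary. Suppose there are $n\ge2$ unconstrained leaders and at most $p\ge1$ lower-level inequality constraints. If each leader controls at least $np-1$ variables, then after almost every affine perturbation of the data all strongly regular local solutions are strongly stationary. If some leader controls fewer, this fails on an open set of problems. For calm solutions and convex semialgebraic strategy sets, we bound in all dimensions the number of sign conditions that can fail generically. A separate argument gives strong stationarity in an uncongested electricity spot market with positive bids and moderate losses.

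## 1 Introduction

This paper asks when the solutions of a game with several leaders satisfy the strong stationarity conditions. Its main part answers the question for generic data, and a short second part treats an electricity spot market.

Leader $i\in\{1,\dots,n\}$ selects $x_i$ from a closed convex set $\omega_i\subset\mathbb R^{m_i}$. Given the strategies $x_{-i}$ of the rivals, this leader solves

$$\min_{x_i\in\omega_i,\;z\in\Xi}\{f_i(x,z)\mid 0\in F(x,z)+\widehat N_\Xi(z)\},\qquad \Xi=\{z\in\mathbb R^l\mid A(z)\le0\}.\tag{1}$$

The functions $f_i,F$ are at least $C^1$, and $A:\mathbb R^l\to\mathbb R^p$ is at least $C^2$ but need not be convex. A point $(\bar x,\bar z)$ is a *local solution* of the EPEC if, for every $i$, the pair $(\bar x_i,\bar z)$ locally solves (1) with $x_{-i}=\bar x_{-i}$.

Henrion, Outrata and Surowiec [8, Theorem 3.1] assert that a solution is strongly stationary if the leaders are unconstrained, $A$ is convex, $\nabla A(\bar z)$ is surjective and the lower level is strongly regular. This needs a further hypothesis, as Section 4.2 shows. The proof of their Proposition 3.1 identifies an intersection of linear images with the image of the intersection. In their later paper [9], the normal cone formula appears as an inner approximation that is exact under an additional assumption.

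Strong stationarity does hold if each leader's problem satisfies MPEC-LICQ [14], or related nondegeneracy conditions [1], [6]. These are assumptions on the unknown solution. For one leader, Scholtes and Stöhr [15] justified them by showing that MPEC-LICQ is generic. Their theorem cannot be applied leader by leader, because the lower level is shared and the rivals may choose an exceptional value of $x_{-i}$. The closest result for games that we know is due to Dorsch, Jongen and Shikhman [3]. They show that the Fritz John points of a generic generalized Nash problem with $k$ active shared constraints form a set of dimension $(n-1)k$.

We show how this number limits the failure of strong stationarity. Let $k$ count the biactive lower-level constraints, and let $d_i$ count the free directions of leader $i$, so that $d_i=m_i$ without constraints. Take smooth data and semialgebraic $\omega_i$. After almost every affine perturbation, at every strongly regular local solution, leader $i$ has a multiplier violating at most $r_i$ sign conditions, where $\max\{0,k-d_i\}\le r_i\le k$ and

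$$\sum_{i=1}^n r_i(d_i-k+r_i+1)\le(n-1)k .$$

Conversely, every vector $(r_i)$ allowed by these inequalities is needed on an open set of problems. The threshold $np-1$ follows. Our bounds for a single leader require only calmness in place of strong regularity.

Section 2 collects the tools. The main theorem is proved in Section 3 and its sharpness in Section 4. A generic theorem says nothing about one particular model, so Section 5 proves the spot market conclusion of [8] by a different argument.

## 2 Tools from variational analysis and dimension theory

We write $\widehat N_C(z)$ for the Fréchet normal cone, the polar of the contingent cone. For convex $C$ it is the usual normal cone $N_C(z)$. Put $\mathcal L(x,z,\lambda)=F(x,z)+\nabla^TA(z)\lambda$ and consider

$$e\in\begin{bmatrix}\mathcal L(x,z,\lambda)\\-A(z)\end{bmatrix}+N_{\mathbb R^l\times\mathbb R^p_+}(z,\lambda).\tag{2}$$

Every solution of (2) with $e=0$ satisfies the equilibrium constraint in (1). Conversely, if the active gradients of $A$ at $\bar z$ are linearly independent (LICQ), a feasible pair $(\bar x,\bar z)$ has a unique multiplier $\bar\lambda$ [13, Theorem 6.14].

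We call such a pair *strongly regular* if (2), linearized in $(z,\lambda)$ at $(\bar x,\bar z,\bar\lambda)$, has a locally unique solution that is Lipschitz in $e$ near $0$.

Let $M_i(e)$ be the set of $\xi=(x_i,z,\lambda)$ that satisfy (2) with $x_i\in\omega_i$ and $x_{-i}=\bar x_{-i}$. We call the pair *calm* if, for each $i$, there is a constant $c$ with

$$\operatorname{dist}(\xi,M_i(0))\le c\|e\|\quad\text{for all }(e,\xi)\in\operatorname{gph}M_i\text{ near }(0,(\bar x_i,\bar z,\bar\lambda)).$$

Strong regularity implies calmness, since the local solution of (2) is then Lipschitz in $(x,e)$ [11, Theorem 2.1]. Calmness also holds if $F,A$ are affine and the $\omega_i$ are polyhedral [12].

We use three standard facts about dimension.

**(D1)** Sets defined by first-order formulas from semialgebraic sets are semialgebraic. A semialgebraic set is a finite union of $C^1$ manifolds. Its dimension is at most the dimension of a projection plus the largest dimension of a fibre [2].

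**(D2)** Among the linear maps between two finite-dimensional spaces, those with kernel of dimension $a$ and cokernel of dimension $b$ form a set of codimension $ab$, if there are any.

**(D3)** Let $\Psi$ be a $C^1$ map into $\mathbb R^P$, and let $\Sigma$ be semialgebraic with $\dim\Sigma\le P+\Delta$. For almost every $\pi$, the set $\Sigma\cap\Psi^{-1}(\pi)$ is empty if $\Delta<0$, and has Hausdorff dimension at most $\Delta$ otherwise [4, 2.10.25].

## 3 Generic strong stationarity of EPECs

Let $(\bar x,\bar z)$ be feasible and satisfy LICQ. Split the active set $I=\{t\mid A_t(\bar z)=0\}$ into

$$I_+=\{t\in I\mid\bar\lambda_t>0\},\qquad I_0=I\setminus I_+,$$

and put $k=\#I_0$. Derivatives are taken at $(\bar x,\bar z,\bar\lambda)$. Let $W_i$ be the convex set of all $v=(v_1,v_2,v_3)\in\mathbb R^l\times\mathbb R^{I_+}\times\mathbb R^{I_0}$ such that

$$0\in\nabla_{x_i}f_i+\nabla_{x_i}^TF\,v_1+N_{\omega_i}(\bar x_i),\tag{3}$$

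$$0=\nabla_zf_i+\nabla_z^T\mathcal L\,v_1+\nabla^TA_{I_+}v_2+\nabla^TA_{I_0}v_3,\qquad \nabla A_{I_+}v_1=0.\tag{4}$$

The point is *strongly stationary for leader $i$* if some $v\in W_i$ satisfies

$$\nabla A_tv_1\ge0,\qquad v_{3,t}\ge0\tag{5}$$

for all $t\in I_0$. For $\omega_i=\mathbb R^{m_i}$ this is exactly the conclusion of [8, Theorem 3.1].

To measure degeneracy, define

$$U_i=N_{\omega_i}(\bar x_i)^\perp,\quad d_i=\dim U_i,\quad E=\ker\nabla A_I,\quad E_+=\ker\nabla A_{I_+}.$$

For polyhedral $\omega_i$, the number $d_i$ is the dimension of the smallest face containing $\bar x_i$. With $\Pi$ the orthogonal projector onto $E_+$, put

$$H=\Pi\,\nabla_z\mathcal L|_E:E\to E_+,\qquad R_i=\Pi\,\nabla_{x_i}F|_{U_i}:U_i\to E_+,\qquad s=\dim\ker H.$$

By LICQ, $E_+/\operatorname{im}H$ has dimension $k+s$. Let $\nu_i$ and $r_i$ be the dimensions of the kernel and the cokernel of the induced map $\bar R_i:U_i\to E_+/\operatorname{im}H$. Then

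$$\nu_i=d_i-k-s+r_i\ge0,\qquad 0\le r_i\le k+s.\tag{6}$$

We call $(k,s,(d_i),(r_i))$ the *type* of the point.

Strong regularity implies $s=0$. Indeed, if $w\in\ker H$, then $\nabla_z\mathcal L\,w+\nabla^TA\,\eta=0$ for some $\eta$ supported on $I_+$. For small $\tau$, the pair $(\bar z+\tau w,\bar\lambda+\tau\eta)$ solves the linearization of (2) with $e=0$, so $w=0$.

The first proposition is a version of Gfrerer's strong M-stationarity [5]. Its proof follows Harder's idea [7] of combining branch multipliers by a fixed point theorem.

**Proposition 3.1.** *Let $(\bar x,\bar z)$ be a calm local solution satisfying LICQ. For each $i$ there are $v\in W_i$ and $J_i\subset I_0$ with $\#J_i\le r_i$ such that (5) holds for $t\in I_0\setminus J_i$, and $v_{3,t}=0$ for $t\in J_i$.*

*Proof.* For $T\subset I_0$, let $C_T$ be the convex set of $(x_i,z,\lambda,\sigma)\in\omega_i\times\mathbb R^l\times\mathbb R^p_+\times\mathbb R^p_+$ with $\sigma_t=0$ for $t\in I_+\cup T$ and $\lambda_t=0$ for all other $t$. On this set,

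$$(x_i,z,\lambda)\in M_i\big(\mathcal L,\,-A(z)-\sigma\big).$$

The function $f_i$ is locally Lipschitz and has a local minimum on $M_i(0)$ at the reference point. By calmness, $(\bar x_i,\bar z,\bar\lambda,-A(\bar z))$ therefore locally minimizes $f_i+c\|(\mathcal L,A+\sigma)\|$ on $C_T$ for large $c$.

By the chain rule [13, Theorem 10.6], there is $(v_1,u)$ such that the negative gradient of $f_i+\langle v_1,\mathcal L\rangle+\langle u,A+\sigma\rangle$ is normal to $C_T$. The $\sigma$-components give $u_t=0$ for $t\notin I$ and $u_t\ge0$ for $t\in I_0\setminus T$. The $\lambda$-components give $\nabla A_{I_+}v_1=0$ and $\nabla A_tv_1\ge0$ for $t\in T$. The remaining components show that $v^T:=(v_1,u_{I_+},u_{I_0})\in W_i$.

For $\tau\in[0,1]^{I_0}$ put

$$v(\tau)=\sum_{T\subset I_0}\ \prod_{t\in T}\tau_t\prod_{t\in I_0\setminus T}(1-\tau_t)\;v^T\in W_i .$$

Then $v_{3,t}(\tau)\ge0$ if $\tau_t=0$, and $\nabla A_tv_1(\tau)\ge0$ if $\tau_t=1$.

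The first components of two elements of $W_i$ differ by a vector of $E_+$ orthogonal to $\operatorname{im}R_i+\operatorname{im}H$. Moreover, $v_1$ determines $(v_2,v_3)$ by LICQ. Hence $\dim W_i\le r_i$. It follows that, for all $\varepsilon\in(0,\infty)^{I_0}$ outside finitely many hyperplanes, no $v\in W_i$ satisfies more than $r_i$ of the equations $v_{3,t}+\varepsilon_t=0$.

Fix such an $\varepsilon$. By Brouwer's theorem, some $\tau$ equals the projection of $\tau+v_3(\tau)+\varepsilon$ onto the cube. If $v_{3,t}(\tau)+\varepsilon_t<0$, then $\tau_t=0$, which is impossible. If $v_{3,t}(\tau)+\varepsilon_t>0$, then $\tau_t=1$, so $\nabla A_tv_1(\tau)\ge0$. Equality holds on a set $J_i$ of at most $r_i$ indices. Now let $\varepsilon\to0$ along a sequence for which $J_i$ is constant and $\tau$ converges. □

Next we bound the $r_i$. A *perturbation* $\pi$ adds an affine function of $(x,z)$ to $F$, an affine function of $z$ to $A$, and a linear function of $(x_i,z)$ to each $f_i$. The perturbations form a space $\mathbb R^P$. They preserve convexity of $A$, and all leaders still face the same lower level. Our method is to count conditions on jets, as is usual in the genericity theory of optimization (see [3]).

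**Proposition 3.2.** *Let $f_i,F$ be $C^2$, let $A$ be $C^3$, and let the closed convex sets $\omega_i$ be semialgebraic. For almost every $\pi$, the perturbed problem satisfies LICQ at every point of $\Xi$, and the type of every calm local solution satisfies*

$$\Delta:=(n-1)k-s(k+s)-\sum_{i=1}^n r_i(\nu_i+1)\ge0.\tag{7}$$

*The calm local solutions of a given type form a set of Hausdorff dimension at most $\Delta$.*

*Proof.* The perturbation of $A$ is a $C^1$ function of $(z,A^\pi(z),\nabla A^\pi(z))$. For a nonempty index set $I$, the conditions $A_I^\pi(z)=0$ and $\operatorname{rank}\nabla A_I^\pi(z)<\#I$ have codimension

$$\#I+\max\{0,l-\#I+1\}\ge l+1 .$$

Since $z$ has only $l$ components, (D3) gives LICQ for almost every $\pi$.

Now consider the vector

$$\mathcal J=\big(A^\pi,\ \nabla A^\pi,\ \mathcal L^\pi,\ \nabla_{x,z}\mathcal L^\pi,\ (\nabla_{x_i,z}f_i^\pi)_i\big)\in\mathbb R^P,$$

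evaluated at $(x,z,\lambda)$. Its derivative entries determine the linear parts of $\pi$, and its other entries then determine the constant parts. Thus $\pi=\Psi(x,z,\lambda,\mathcal J)$ for a $C^1$ map $\Psi$.

Fix $I_+$, $I_0$ and a type. Regard the entries of $\mathcal J$ as independent variables, and form $E,E_+,H,R_i$ from them and from $x$. Let $\Sigma$ be the set of $(x,z,\lambda,\mathcal J)$ such that:

1. $x_i\in\omega_i$ and $\dim U_i=d_i$ for all $i$, and $\lambda_t=0$ for $t\notin I_+$;
2. $A^\pi_I=0$, $\mathcal L^\pi=0$, and $\nabla A_I^\pi$ has full row rank;
3. $\dim\ker H=s$;
4. each $\bar R_i$ has a cokernel of dimension $r_i$;
5. each $\nabla_{x_i,z}f^\pi_i$ vanishes on $K_i=\{(h,w)\in U_i\times E\mid R_ih+Hw=0\}$.

This set is semialgebraic. Every calm local solution with the given index sets and type yields a point of $\Sigma\cap\Psi^{-1}(\pi)$. Only condition 5 needs checking. Proposition 3.1 provides some $v\in W_i$, and for $(h,w)\in K_i$ relations (3) and (4) give

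$$\langle\nabla_{x_i,z}f_i^\pi,(h,w)\rangle=-\langle v_1,R_ih+Hw\rangle=0 .$$

We estimate $\dim\Sigma$ by (D1). The tangent space at $x_i$ of any manifold contained in $\omega_i$ lies in $U_i$. Hence the triples $(x,z,\lambda)$ satisfying condition 1 form a set of dimension at most $\sum_id_i+l+\#I_+$. Fix such a triple and impose the other conditions in order. Each restricts a new block of $\mathcal J$.

- Condition 2 has codimension $\#I_++k+l$.
- The map $H$ is a surjective linear function of the block $\nabla_z\mathcal L^\pi$. By (D2), condition 3 has codimension $s(k+s)$.
- Given $H$, the map $\bar R_i$ is a surjective linear function of the block $\nabla_{x_i}\mathcal L^\pi=\nabla_{x_i}F^\pi$. Condition 4 has codimension $\sum_ir_i\nu_i$.
- Since $\dim K_i=\nu_i+s$, condition 5 has codimension $\sum_i(\nu_i+s)$.

Using (6), we obtain

$$\dim\Sigma\le P+\sum_id_i-k-s(k+s)-\sum_ir_i\nu_i-\sum_i(\nu_i+s)=P+\Delta .$$

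There are finitely many index sets and types, so (D3) completes the proof. □

The two propositions give the main result.

**Theorem 3.1.** *Let $f_i,F$ be $C^2$, let $A$ be $C^3$, and let the $\omega_i$ be closed, convex and semialgebraic. For almost every perturbation, LICQ holds throughout $\Xi$, and every calm local solution has the following properties.*

1. *Each leader $i$ has a multiplier $v\in W_i$ that satisfies (5) for all but at most $r_i$ indices of $I_0$, with $v_{3,t}=0$ at the exceptional indices. Here*
$$r_i(d_i-k+r_i+1)\le\sum_{j\ne i}\min\{d_j,k\}.\tag{8}$$
2. *The solution is strongly stationary for leader $i$, with a unique multiplier, whenever*
$$\sum_{j\ne i}\min\{d_j,k\}\le\max\{0,\,d_i-k+1\}.\tag{9}$$
3. *If the solution is strongly regular, then*
$$\max\{0,k-d_i\}\le r_i\le k\ \text{ for all }i,\qquad\sum_{i=1}^nr_i(d_i-k+r_i+1)\le(n-1)k.\tag{10}$$

*Proof.* The multipliers come from Proposition 3.1. By (6),

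$$r_j(\nu_j+1)\ge r_j\ge k-\min\{d_j,k\}.$$

Inserting this into (7) for all $j\ne i$ gives

$$s(k+s)+r_i(\nu_i+1)\le\sum_{j\ne i}\min\{d_j,k\}.$$

Since $r_i\le k+s$, the left side is at least $r_i(\nu_i+s+1)=r_i(d_i-k+r_i+1)$. This proves (8).

If $r_i\ge1$, the left side of (8) is at least $\max\{1,d_i-k+2\}$. So (9) forces $r_i=0$. Then $J_i$ is empty and $W_i$ is a single point.

Finally, (10) is (6) and (7) with $s=0$. □

**Remark 3.1.** Condition (9) always holds for $n=1$, in agreement with [15]. If merely $d_i\ge k$, then (8) gives $r_i(r_i+1)\le(n-1)k$. At most $\sqrt{(n-1)k}$ of the $2k$ sign conditions then fail.

**Remark 3.2.** With two leaders, calmness cannot be dropped, however large $d_1$ is. Take $x_2,z\in\mathbb R$ and

$$A=-z,\quad F=x_2-z-\|x_1\|^2,\quad f_1=\langle c,x_1\rangle\ \ (c\ne0),\quad f_2=x_2 .$$

The origin is a solution, since it is the only feasible point of leader 1, while leader 2 faces $x_2\ge z\ge0$. Yet (3) has no solution for leader 1. After a small perturbation, a translation restores the form $F=ax_2-bz-\|x_1\|^2$, $z\ge0$, with $a,b$ near $1$, and the same argument applies.

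## 4 Sharpness of the dimension conditions

### 4.1 The general construction

Below, data are called *close* if they are close on the unit ball, in $C^2$ for $f_i,F$ and in $C^3$ for $A$. This includes all small affine perturbations.

**Theorem 4.1.** *Let integers $n,k,d_i\ge1$ and $r_i$ satisfy (10), and let $\Delta$ be the slack in its last inequality. There are polynomial data with $\omega_i=\mathbb R^{d_i}$, $l=p=k$ and $A(z)=-z$ such that every EPEC with sufficiently close data has a nonempty $\Delta$-dimensional manifold of local solutions with the following properties.*

1. *The matrix $\nabla A$ is nonsingular, the solution is strongly regular, and all $k$ constraints are biactive.*
2. *For each $i$, every $v\in W_i$ with $v_{3,t}\,\nabla A_tv_1\ge0$ for all $t$ violates (5) for at least $r_i$ indices.*

The product condition in item 2 holds for the multipliers of Theorem 3.1 and for all strongly stationary multipliers.

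*Proof.* Put $b_i=k-r_i$ and $\nu_i=d_i-b_i$. Write $x_i=(u_i,y_i)\in\mathbb R^{b_i}\times\mathbb R^{\nu_i}$ and $u=(u_1,\dots,u_n)$. Then

$$\dim u=k+\sum_ir_i\nu_i+\Delta .$$

Let $\Gamma$ be the $k\times\dim u$ Vandermonde matrix with entries $\Gamma_{tc}=c^{t-1}$. It has rank $k$. Its submatrix formed by the first $b_i$ rows and the columns belonging to $u_i$ is nonsingular. Choose matrices $Y_i(u)\in\mathbb R^{r_i\times\nu_i}$, linear in $u$, such that $u\mapsto(\Gamma u,Y_1(u),\dots,Y_n(u))$ is onto. Define

$$A(z)=-z,\quad F(x,z)=z-\Gamma u-\sum_i\begin{bmatrix}0\\Y_i(u)y_i\end{bmatrix},\quad f_i=\sum_{t\le b_i}(z_t+F_t)+\|y_i\|^2.\tag{11}$$

*Step 1: the candidate points.* Consider data $\varepsilon$-close to (11), denoted by the same letters. We write $o(1)$ for quantities that tend to zero with $\varepsilon$. Use $-A(z)$ as a new variable $z$, and replace $F$ by $-(\nabla^TA)^{-1}F$. Near the origin the lower level becomes

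$$0\le z\perp F(x,z)\ge0,$$

and the new $F,f_i$ are $o(1)$-close to (11) in $C^2$ on a smaller ball.

For each $i$, the vector $\eta=(F_t)_{t\le b_i}$ can replace $u_i$ as a coordinate on a neighbourhood independent of $\varepsilon$. This change of coordinates depends continuously on the data in $C^2$. Let $D_i$ be the derivative with respect to $y_i$ in the coordinates $(x_{-i},\eta,y_i,z)$. At $z=0$, consider the following system in $x$:

$$F=0,\qquad D_iF_t=0\quad(t>b_i),\qquad D_if_i=0\qquad(i=1,\dots,n).\tag{12}$$

For the data (11), $\eta$ does not depend on $y_i$, so $D_i=\nabla_{y_i}$. The origin then solves (12), and the linearization there is

$$(u,y)\mapsto\big(-\Gamma u,\ (-Y_i(u))_i,\ (2y_i)_i\big).$$

This map is onto and its kernel has dimension $\Delta$. The left sides of (12) depend continuously on the data in $C^1$. For small $\varepsilon$, the solutions $\bar x$ of (12) near the origin therefore form a nonempty $\Delta$-dimensional manifold.

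At $(\bar x,0)$ all constraints are biactive. The linearization of (2) is equivalent to a linear complementarity problem whose matrix is close to the identity, hence positive definite. This gives item 1.

*Step 2: these points are local solutions.* Fix $i$ and put $x_{-i}=\bar x_{-i}$. As functions of $(\eta,y_i,z)$, define

$$G_t=z_t-F_t\quad(t>b_i),\qquad g=f_i-\sum_{t\le b_i}(z_t+\eta_t)-\|y_i\|^2 .$$

For the data (11), $g=0$ and the $G_t$ do not depend on $(z_t)_{t>b_i}$. At a feasible point near $(\bar x_i,0)$ put

$$S=\sum_{t\le b_i}(z_t+\eta_t)+\|y_i-\bar y_i\|^2,\qquad Z=\sum_{t>b_i}z_t .$$

All summands are nonnegative, and complementarity gives $z_t=\max\{0,G_t\}$ for $t>b_i$.

By (12), $G_t$ and $D_iG_t$ vanish at $(0,\bar y_i,0)$. Apply Taylor's formula in $y_i$, and then the mean value theorem in $(\eta,z)$. This yields $Z\le cS+o(1)Z$ with $c$ independent of $\varepsilon$. Hence $Z\le2cS$ for small $\varepsilon$.

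Also by (12), $D_ig=-2\bar y_i$ at that point. The same two estimates applied to $g$ give

$$f_i-f_i(\bar x,0)\ge S-o(1)(S+Z)\ge S/2\ge0 .$$

So $(\bar x,0)$ is a local solution.

*Step 3: the signs.* Replace $f_i$ in (11) by $f_i-\theta\sum_{t>b_i}z_t$. Choose $\theta>0$ so small that Steps 1 and 2 apply to a neighbourhood of the resulting data. These are the data of the theorem.

Take data $\varepsilon'$-close to them, and return to the original coordinates. At the solutions found above, $\bar\lambda=0$ and

$$\nabla A=-\mathrm{Id}+O(\varepsilon'),\quad\nabla_z\mathcal L=\mathrm{Id}+O(\varepsilon'),\quad\partial f_i/\partial z_t=-\theta+O(\varepsilon')\ \ (t>b_i).$$

Let $v$ be as in item 2. Multiplying (4) by $v_1$ gives

$$\langle v_1,\nabla_z\mathcal L\,v_1\rangle\le-\langle\nabla_zf_i,v_1\rangle .$$

Thus $v_1$ is bounded uniformly in $\varepsilon'$, and by (4) so is $v_3$. For $t>b_i$, component $t$ of (4) now reads

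$$v_{3,t}+\nabla A_tv_1=-\theta+O(\varepsilon').$$

For small $\varepsilon'$ this is negative, so (5) fails at each of these $r_i$ indices. □

**Corollary 4.1.** *Let $d_j\ge1$ for all $j$ and $k\le\sum_jd_j$. If (9) fails for leader $i$, then there is an open set of EPECs with $\omega_j=\mathbb R^{d_j}$, each having a strongly regular local solution with $k$ biactive constraints that is not strongly stationary for leader $i$.*

*Proof.* Failure of (9) implies $k\ge1$. Put $r_i=\max\{1,k-d_i\}$, and $r_j=\max\{0,k-d_j\}$ for $j\ne i$. Then (10) reduces to (8). If $k\le d_i+1$, inequality (8) is the negation of (9). If $k>d_i+1$, it reads $k-d_i\le\sum_{j\ne i}\min\{d_j,k\}$, which follows from $k\le\sum_jd_j$. Apply Theorem 4.1. □

The restriction $k\le\sum_jd_j$ excludes nothing, because (7) implies it.

**Corollary 4.2.** *Let $n\ge2$, $p\ge1$ and $\omega_i=\mathbb R^{m_i}$ with $m_i\ge1$. The following are equivalent.*

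1. *For all data as in Theorem 3.1 with at most $p$ lower-level constraints, and for almost every perturbation, every strongly regular local solution is strongly stationary for all leaders.*
2. *$m_i\ge np-1$ for all $i$.*

*Proof.* Under item 2 we have $(n-1)k\le m_i-k+1$ for all $k\le p$, so (9) holds.

Suppose item 2 fails. Choose $i$ with $m_i$ smallest, and put $k=\min\{p,m_i+1\}\le\sum_jm_j$. If $k=m_i+1$, the right side of (9) is zero and the left side is positive. Otherwise $k=p\le m_i$, and the left side is $(n-1)p>m_i-p+1$. In both cases the problems of Corollary 4.1, which have $k\le p$ constraints, contradict item 1. □

### 4.2 A small example

The case $n=k=2$, $d_1=d_2=1$ can be seen with affine data. Let

$$A(z)=-z,\qquad F(x,z)=(z_1-x_1-x_2,\ z_2-x_1+x_2).$$

Put $a_t=z_t+F_t$, $f_1=2a_1-a_2$ and $f_2=2a_2-a_1$. On the feasible set, $a_1=|x_1+x_2|$ and $a_2=|x_1-x_2|$. If the rival plays $0$, leader $i$ therefore pays $|x_i|$, so the origin is a global solution.

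All hypotheses of [8, Theorem 3.1] hold, and $\nabla_xF$ is even nonsingular. But (4) gives $v_{3,2}+\nabla A_2v_1=-2$ for leader 1, and $v_{3,1}+\nabla A_1v_1=-2$ for leader 2. Strong stationarity fails for both.

## 5 Strong stationarity in an electricity spot market

The market model of [8] has structured data, so Theorem 3.1 does not apply to it. The later study [10] works with M-stationarity. Here a maximum principle removes the exceptional indices of Proposition 3.1.

Let $B$ be the incidence matrix of a connected oriented graph without loops, with one generator at each node. Generator $i$ bids $x_i=(\alpha_i,\beta_i)\in\mathbb R^2$. The variable $z=(q,y)$ consists of outputs and flows, and

$$F=\big((\alpha_j+2\beta_jq_j)_j,\ 0\big),\qquad f_i=(\gamma_i-\alpha_i)q_i+(\delta_i-2\beta_i)q_i^2 .$$

The set $\Xi$ is given by $q\ge0$, $|y_e|\le\hat y_e$ and the demand constraints

$$D+L(y)-q-By\le0,\qquad L_j(y)=\tfrac12\sum_e|B_{je}|\rho_ey_e^2,\qquad\rho_e>0 .$$

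**Proposition 5.1.** *Every local solution with $\bar\alpha>0$, $\bar\beta>0$, $\bar q\ne0$ and $|\bar y_e|<\min\{\hat y_e,1/\rho_e\}$ for all edges $e$ is strongly stationary for every generator.*

*Proof.* Each column of $G=\nabla L(\bar y)-B$ has exactly two nonzero entries, of opposite signs. By connectedness, a nonzero vector in $\ker G^T$ is strictly positive or strictly negative. Since some node produces, this gives LICQ. It also shows that the multiplier $\lambda\in\ker G^T$ of the demand constraints is strictly positive. Thus $\nabla_z\mathcal L=\operatorname{diag}(2\bar\beta,C)$ with $C$ diagonal and positive definite. As in [8], strong regularity follows from [11, Theorem 4.1].

Take $v$ and $J_i$ from Proposition 3.1. Let $a$ be the $q$-part of $v_1$, and let $w$ be the part of $v_2$ belonging to the demand constraints. Let $\mu_j$ be the component of $(v_2,v_3)$ belonging to $-q_j\le0$, with $\mu_j=0$ if $\bar q_j>0$. Eliminating the $y$-part of $v_1$ from (3) and (4) gives

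$$a=-Qw,\qquad a_i=\bar q_i,\qquad w_j=2\bar\beta_ja_j-\mu_j\quad(j\ne i),$$

where $Q=GC^{-1}G^T$. We have $Q\lambda=0$. The off-diagonal entries of $Q$ are negative for adjacent nodes and zero otherwise. Condition (5) reads $a_j\le0\le\mu_j$.

We claim that $w_j>0$ implies $a_j\ge0$, with strict inequality if $\bar q_j>0$. This is clear if $j=i$ or $\mu_j=0$. If the constraint $-q_j\le0$ belongs to $I_+$, then $a_j=0$. In the remaining case it belongs to $I_0\setminus J_i$, and (5) gives $w_j\le0$.

Suppose $c=\max_jw_j/\lambda_j>0$. At a maximizing node $j$,

$$0\ge-a_j=\sum_{j'\ne j}Q_{jj'}(w_{j'}-c\lambda_{j'})\ge0 .$$

So $a_j=0$, and all neighbours of $j$ are maximizing too. By connectedness this reaches a producing node, which contradicts the claim. Hence $w\le0$.

For an exceptional index $j\ne i$ we now have $\mu_j=0$ and $a_j=w_j/(2\bar\beta_j)\le0$. If $i$ itself is exceptional, then $\mu_i=0$ and $a_i=\bar q_i=0$. So (5) holds on all of $I_0$. □

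This establishes the part of [8, Corollary 6.1] with positive losses, under an explicit bound on the losses.
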